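# The Phase Bound Is Lost in the Synthesis of Symmetric Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** At any one frequency, a symmetric sectorial system is real congruent to a collection of uncoupled scalars carrying its phases. We ask whether a reduction to scalars is possible at all frequencies at once: can every stable, rational, symmetric $m\times m$ system with phases in $(-\theta,\theta)$ be synthesized from ideal transformers and scalar systems with the same phase bound? For passive systems this is classical. We show that the answer is negative for every $m\ge2$ and $0<\theta<\pi/2$, even if gyrators and approximation are allowed. In the worst case the scalar elements need a phase bound of at least $(\pi/2)\sin\theta$, and for fixed $\theta$ the required bound tends to $\pi/2$ as $m\to\infty$. On the other hand, if $m\theta<\pi/2$, every such system is a finite sum of constant real positive semidefinite matrices of rank one, each multiplied by a scalar system with phase in $(-m\theta,m\theta)$. For sums of this kind, the factor $m$ is sharp as $\theta\to0$.

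**Keywords:** Symmetric systems; Matrix phases; Sectorial decomposition; Network synthesis; Foster forms.

## 1 Introduction

The phases of a sectorial matrix [1] have led to a phase theory of multi-input multi-output linear time-invariant systems [2], which refines passivity by replacing the right half plane with a sector. Symmetric systems have a special place in this theory. Yang, Chen and Qiu [3] showed that the generalized sectorial decomposition of a complex symmetric semi-sectorial matrix can be carried out by a real congruence, and used this to study the necessity of the small phase condition. The decomposition has since been applied to the real angular stability radius [4].

The decomposition has a circuit interpretation. Suppose that the impedance of a reciprocal $m$-port satisfies
$$H(j\omega_0)=T^T\operatorname{diag}\{e^{j\phi_1},\dots,e^{j\phi_m}\}\,T,\qquad T\in\mathbb R^{m\times m}.$$
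Then at the frequency $\omega_0$ it behaves as an ideal transformer terminated in one-ports with phases $\phi_1,\dots,\phi_m$. The transformer, however, depends on $\omega_0$. This suggests a question. *Can a phase bounded symmetric system be built, at all frequencies simultaneously, from fixed transformers and any number of one-ports obeying the same phase bound?*

Two further facts suggest that it can. Connections of phase bounded networks preserve the phase bound [5], and our question asks for the converse. Moreover, the converse holds for passivity, since every symmetric rational positive real matrix is realized by resistors, inductors, capacitors and transformers [6]. We are not aware of earlier work on the question for narrower sectors.

In this paper, we show that the converse fails for every sector $(-\theta,\theta)$ with $0<\theta<\pi/2$ and every $m\geq2$, and we estimate the loss. Let $\Theta_m(\theta)$ be the infimal element phase bound with which all symmetric $m$-ports with phases in $(-\theta,\theta)$ can be synthesized. Let $\Theta_m^F(\theta)$ be the same quantity when only Foster forms $\sum_i h_i(s)v_iv_i^T$ are allowed. Both are capped at $\pi/2$. We prove
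$$\frac{m\theta}{1+2(m-1)\theta/\pi}\le\Theta^F_m(\theta)\le m\theta,\qquad \Theta_m(\theta)\ge\frac\pi2\sin\theta,\qquad \lim_{m\to\infty}\Theta_m(\theta)=\frac\pi2 .$$
Thus a reciprocal system with many ports can be almost resistive at every frequency, while each of its realizations contains an element that is almost lossless at some frequency.

The closest earlier ideas come from operator theory. Networks of scalar elements are realizations by scalar test functions, as studied in [7]. The constant $\pi/2$ for $2\times2$ matrices, and a loss of order $\sqrt m$, occur in the static matrix cube problem [8], [9]. Our bound for many ports adapts the main estimate in Pisier's construction of a polynomially bounded operator that is not similar to a contraction [10].

Section 2 formulates the problem. Section 3 treats Foster forms, and Section 4 treats general networks. Section 5 discusses what remains open, and Section 6 concludes.

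We write $\mathbb C_+$ for the open right half plane, $\mathbb D$ for the open unit disk and $\mathbb S$ for the unit sphere of $\mathbb R^m$. The set of stable proper real rational $m\times m$ matrices is $\mathcal{RH}_\infty^{m\times m}$. For a matrix $C$, let $\operatorname{Re}C=(C+C^H)/2$ and $\operatorname{Im}C=(C-C^H)/2j$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. For $f$ analytic on $\mathbb D$, $\hat f(l)$ is its $l$th Taylor coefficient and $\|f\|_2^2=\sum_l|\hat f(l)|^2$. A *limit* of analytic functions always means a locally uniform limit.

## 2 Symmetric Systems and Networks of Scalar Elements

### 2.1 Phase Bounded Symmetric Systems

For $0<\theta<\pi/2$, define the open convex cone
$$\mathcal K_m(\theta)=\{C=C^T\in\mathbb C^{m\times m}:\ -\tan\theta\operatorname{Re}C<\operatorname{Im}C<\tan\theta\operatorname{Re}C\}.$$
In particular, $\mathcal K_1(\theta)=\{z\ne0:|\angle z|<\theta\}$.

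**Lemma 1 (Real sectorial decomposition [3]).** *For $C=C^T$, the following are equivalent.*

1. *$C\in\mathcal K_m(\theta)$.*
2. *$x^TCx\in\mathcal K_1(\theta)$ for all $x\in\mathbb S$.*
3. *$C=T^T\operatorname{diag}\{e^{j\phi_1},\dots,e^{j\phi_m}\}T$ with $T$ real and nonsingular and $\theta>\phi_1\ge\dots\ge\phi_m>-\theta$.*

This sectorial case of [3, Theorem 1] follows by diagonalizing the real symmetric matrices $\operatorname{Re}C>0$ and $\operatorname{Im}C$ simultaneously. The numbers $\phi_i$ are the phases of $C$. The systems of interest form the set
$$\mathcal S_m(\theta)=\{H\in\mathcal{RH}_\infty^{m\times m}:\ H(j\omega)\in\mathcal K_m(\theta)\text{ for all }\omega\in[0,\infty]\}.$$
By the Poisson formula, each $H\in\mathcal S_m(\theta)$ maps the closed right half plane, together with $\infty$, into a compact subset of $\mathcal K_m(\theta)$.

### 2.2 Networks of Scalar Elements

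Let $0<\varphi<\pi/2$, and let $\Omega$ be $\mathbb C_+$ or $\mathbb D$. A *$\varphi$-element* is an analytic function $h:\Omega\to\mathcal K_1(\varphi)$. Loop analysis of elements $h_1,\dots,h_n$ connected by wires, ideal transformers and gyrators leads to
$$H=M_{11}-M_{12}M_{22}^{-1}M_{21},\qquad M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}=K^T\operatorname{diag}\{h_1,\dots,h_n\}K+J. \tag{1}$$
Here $K$ and $J=-J^T$ are constant real matrices, $M_{11}$ is $m\times m$, and $M_{22}$ is invertible on $\Omega$. We call any $H$ of the form (1) a *$\varphi$-network*. The numbers of elements and internal loops are unrestricted.

Without internal loops and gyrators, (1) becomes
$$H=\sum_{i=1}^nh_i\,v_iv_i^T,\qquad v_i\in\mathbb S, \tag{2}$$
after rescaling the elements. We call (2) a *$\varphi$-Foster form*.

Define $\Theta_m(\theta)$ as the infimum of those $\varphi\in(0,\pi/2)$ for which every $H\in\mathcal S_m(\theta)$ has the form (1) with $h_i\in\mathcal S_1(\varphi)$. Define $\Theta^F_m(\theta)$ in the same way using (2). In either case the value is $\pi/2$ if no such $\varphi$ exists. Clearly $\Theta_m\le\Theta_m^F$.

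Our upper bound uses exact realizations with rational elements. Our lower bounds also apply to limits of networks with arbitrary analytic elements. They rely on three lemmas, the first of which is a form of Tellegen's theorem [11].

**Lemma 2.** *For a network (1), there are analytic functions $u_i,v_i:\Omega\to\mathbb C^m$ such that, for all $a\in\mathbb C^m$,*
$$H'=\sum_ih_i'\,u_iv_i^T,\qquad a^H\operatorname{Re}(H+H^T)\,a=\sum_i\operatorname{Re}h_i\,\big(|u_i^Ta|^2+|v_i^Ta|^2\big). \tag{3}$$

**Proof.** Let
$$X=\begin{bmatrix}I\\-M_{22}^{-1}M_{21}\end{bmatrix},\quad Y=\begin{bmatrix}I\\-M_{22}^{-T}M_{12}^T\end{bmatrix},\quad\text{so that}\quad MX=\begin{bmatrix}H\\0\end{bmatrix},\quad M^TY=\begin{bmatrix}H^T\\0\end{bmatrix}.$$
Then $H=Y^TMX=X^HMX$ and $H^T=Y^HM^TY$. The upper blocks of $X'$ and $Y'$ vanish, so $H'=Y^TM'X$. Also $\operatorname{Re}M=\operatorname{Re}M^T=K^T\operatorname{diag}\{\operatorname{Re}h_i\}K$. Take $u_i^T$ and $v_i^T$ to be the rows of $KY$ and $KX$. ∎

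**Lemma 3.** *A $\varphi$-element satisfies*
$$\operatorname{Re}s\;|h'(s)|\le\frac{2\varphi}\pi\operatorname{Re}h(s)\quad\text{if }\Omega=\mathbb C_+,\qquad |h(z)|\le\Big(\frac{2}{1-|z|}\Big)^{2\varphi/\pi}|h(0)|\quad\text{if }\Omega=\mathbb D. \tag{4}$$

**Proof.** The function $f=h^{\pi/(2\varphi)}$ has positive real part. On $\mathbb C_+$, the Schwarz–Pick lemma gives $\operatorname{Re}s\,|f'/f|\le\cos\angle f\le\cos\angle h$, which is the first inequality. On $\mathbb D$, it gives $|f'/f|\le2/(1-|z|^2)$. Integration along a radius yields the second. ∎

The third lemma is a band-pass transformation. It allows counterexamples to have complex coefficients.

**Lemma 4.** *Suppose that every $H\in\mathcal S_m(\theta)$ is a limit of $\varphi$-networks. Then so is every analytic $F:\mathbb D\to\mathcal K_m(\theta_1)$ with $\theta_1<\theta$. The same holds for $\varphi$-Foster forms.*

**Proof.** The set of such limits is closed under limits and conformal changes of variable. Replacing $F(z)$ by $F(rz)$ with $r<1$, we may assume that $F$ is bounded. For $0<\eta<2(\theta-\theta_1)/\pi$ and $\omega>0$, put
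$$E(s)=(1+s)^{-\eta}F\Big(\frac{1-s}{1+s}\Big),\qquad L(s)=E(s-j\omega)+\overline{E(\bar s-j\omega)}.$$
Both functions map $\mathbb C_+$ analytically into $\mathcal K_m(\theta)$, and $L(\bar s)=\overline{L(s)}$.

For $r<1$, the function $z\mapsto L\big(\frac{1-rz}{1+rz}\big)$ maps the closed disk into a compact subset of $\mathcal K_m(\theta)$. So do its Taylor polynomials of high degree. With $z=(1-s)/(1+s)$, these polynomials belong to $\mathcal S_m(\theta)$. Letting the degree grow and then $r\to1$, we see that $L$ is a limit of the required kind.

Finally, $L(s+j\omega)=E(s)+\overline{E(\bar s-2j\omega)}\to E(s)$ as $\omega\to\infty$, and $E(s)\to F\big(\frac{1-s}{1+s}\big)$ as $\eta\to0$. ∎

## 3 Synthesis of Symmetric Systems by Foster Forms

**Theorem 1.** *Let $m\ge2$ and $0<\theta<\pi/2$.*

*(i) If $m\theta<\pi/2$, then every $H\in\mathcal S_m(\theta)$ is a finite sum (2) with $h_i\in\mathcal S_1(m\theta)$.*

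*(ii) If every $H\in\mathcal S_m(\theta)$ is a limit of $\varphi$-Foster forms, then*
$$\varphi\ge\frac{m\theta}{1+2(m-1)\theta/\pi}.$$

*In particular, $\lim_{\theta\to0}\Theta_m^F(\theta)/\theta=m$.*

Each part needs one lemma. The first replaces the $m$ directions of the real sectorial decomposition, which move with $C$, by all real directions, with weights that are holomorphic in $C$. Let $\sigma$ be the uniform probability measure on $\mathbb S$.

**Lemma 5.** *On the convex set $\{C=C^T:\operatorname{Re}C>0\}$, define for $v\in\mathbb S$*
$$g_v(C)=m\,(\det C)^{-1/2}\,(v^TC^{-1}v)^{-(m+2)/2},$$
*using the holomorphic branches that are positive for real $C$. Then*
$$C=\int_{\mathbb S}g_v(C)\,vv^T\,d\sigma(v), \tag{5}$$
*and $|\angle g_v(C)|<m\theta$ whenever $C\in\mathcal K_m(\theta)$.*

**Proof.** The branches exist because $\det C\neq0$ and $\operatorname{Re}C^{-1}>0$ on this set. For real $C>0$, the covariance formula for a Gaussian vector reads
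$$C=(2\pi)^{-m/2}(\det C)^{-1/2}\int_{\mathbb R^m}xx^Te^{-x^TC^{-1}x/2}\,dx .$$
Integrating out the radius gives (5) up to a factor that depends only on $m$. The case $C=I$ shows that this factor is one. Both sides of (5) are holomorphic in $C$, so (5) holds on the whole set.

Now decompose $C$ as in Lemma 1 and put $y=T^{-T}v\in\mathbb R^m$. Then $v^TC^{-1}v=\sum_iy_i^2e^{-j\phi_i}$ has angle $-\psi$ for some $\psi\in[\phi_m,\phi_1]$. Following the branches along $T^T\operatorname{diag}\{e^{jt\phi_i}\}T$, $0\le t\le1$, we obtain
$$\angle g_v(C)=\frac{m+2}2\,\psi-\frac12\sum_i\phi_i\le\frac{m+1}2\,\phi_1-\frac{m-1}2\,\phi_m<m\theta .$$
The lower bound is symmetric. ∎

The second lemma constructs a phase bounded function that is strongly anisotropic, in prescribed directions, at many points.

**Lemma 6.** *Let $0<\theta_0<\theta_1<\pi/2$ and $p=\pi/(2\theta_0)$. There is $\epsilon>0$, depending only on $\theta_0$ and $\theta_1$, with the following property. For any $\lambda\ge2$ and $e_1,\dots,e_N\in\mathbb S$, put*
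$$\Pi_k=e_ke_k^T,\qquad Q_k=\lambda\Pi_k+\lambda^{-1}(I-\Pi_k).$$
*Then there are an analytic $F:\mathbb D\to\mathcal K_m(\theta_1)$ and points $z_1,\dots,z_N\in\mathbb D$ such that*
$$\operatorname{Re}F(0)\le3I,\qquad \tfrac12Q_k\le\operatorname{Re}F(z_k)\le\tfrac32Q_k,\qquad 1-|z_k|\ge\frac{\epsilon}{N\lambda^p}.$$

**Proof.** Choose $\epsilon$ with $0<32\epsilon\le\min\{1/2,\ \cos\theta_0\sin(\theta_1-\theta_0)\}$. Let $\zeta_k=e^{2\pi jk/N}$ and
$$w(z)=\Big(1+\frac{\epsilon}{1-z^N}\Big)^{1/p},\qquad \ell_k(z)=\frac1N\sum_{t=0}^{N-1}\Big(\frac z{\zeta_k}\Big)^t=\frac{1-z^N}{N(1-z/\zeta_k)}.$$
Define
$$F=w^{-1}I+(w-w^{-1})\sum_{k=1}^N\ell_k^2\,\Pi_k .$$

Fix $z\in\mathbb D$ and put $\tau=|1-z^N|\le2$. Since $\operatorname{Re}\frac1{1-z^N}>0$, we have $|\angle w|<\theta_0$ and $|w|\ge1$. As $p>1$, the functions $(1+\xi)^{\pm1/p}$ have derivatives of modulus at most one on $\operatorname{Re}\xi\ge0$. Hence
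$$|w|\le1+\epsilon/\tau,\qquad|w-w^{-1}|\le2\epsilon/\tau. \tag{6}$$

Choose $k$ with $|\angle(z/\zeta_k)|\le\pi/N$, taking any $k$ if $z=0$. If $l$ is at cyclic distance $d\ge1$ from $k$, the angle between $z$ and $\zeta_l$ is at least $(2d-1)\pi/N$. The distance from $1$ to the ray of angle $\alpha\in[0,\pi]$ is at least $\alpha/\pi$. Thus $|1-z/\zeta_l|\ge(2d-1)/N$, which also holds for $z=0$. Moreover, summation over the roots of unity gives $\sum_l\ell_l^2=(1+(N-1)z^N)/N$. It follows that
$$\sum_{l\ne k}|\ell_l|^2\le2\tau^2\sum_{d\ge1}(2d-1)^{-2}\le3\tau^2,\qquad|\ell_k^2-1|\le\tau+3\tau^2\le7\tau. \tag{7}$$

Let $F_k=w\Pi_k+w^{-1}(I-\Pi_k)$. For $x\in\mathbb S$, put
$$q=|w|\,x^T\Pi_kx+|w|^{-1}x^T(I-\Pi_k)x .$$
Then $x^T\Pi_kx\le q$ and $1\le|w|q$. By (6) and (7),
$$|x^T(F-F_k)x|\le\frac{2\epsilon}{\tau}\big(7\tau+3\tau^2|w|\big)q\le2\epsilon\big(7+3(\tau+\epsilon)\big)q\le32\epsilon q. \tag{8}$$
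The number $x^TF_kx$ lies in $\mathcal K_1(\theta_0)$ and has modulus at least $q\cos\theta_0$. By (8) and the choice of $\epsilon$, we get $x^TFx\in\mathcal K_1(\theta_1)$. Hence $F(z)\in\mathcal K_m(\theta_1)$ by Lemma 1.

Where $w$ is real, (8) gives $\frac12F_k\le\operatorname{Re}F\le\frac32F_k$. Since $w(0)\in[1,2]$, this yields $\operatorname{Re}F(0)\le3I$. Finally, take $z_k=r\zeta_k$, where $r\in(0,1)$ satisfies $1-r^N=\epsilon/(\lambda^p-1)$. Then $w(z_k)=\lambda$, so $F_k(z_k)=Q_k$. Also $1-r\ge(1-r^N)/N\ge\epsilon/(N\lambda^p)$. ∎

**Proof of Theorem 1.** (i) Choose vectors $y_k\in\mathbb S$ such that the matrices $y_ky_k^T$ form a basis of the real symmetric matrices. Choose $\delta>0$ so small that
$$H_\delta=H-\delta\sum_ky_ky_k^T\in\mathcal S_m(\theta).$$
Regard $g_v(H_\delta(s))$ as a function of $v$ and $z=(1-s)/(1+s)$. It is continuous on $\mathbb S\times\overline{\mathbb D}$ and analytic in $z$ with real Taylor coefficients. By Lemma 5, its values lie in a compact subset of $\mathcal K_1(m\theta)$.

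Apply (5) to $H_\delta(s)$. Approximate the integral uniformly by a Riemann sum with positive weights, and then approximate each scalar term uniformly by a Fejér mean in $z$. This gives finitely many $h_i\in\mathcal S_1(m\theta)$ and $v_i\in\mathbb S$ for which $R=H_\delta-\sum_ih_iv_iv_i^T$ has arbitrarily small $\mathcal H_\infty$ norm.

The remainder $R$ is symmetric, stable and real rational. Hence $R=\sum_kr_k\,y_ky_k^T$ with $r_k\in\mathcal{RH}_\infty$, and we can arrange that $\|r_k\|_\infty<\delta\sin(m\theta)$. Then $\delta+r_k\in\mathcal S_1(m\theta)$, and
$$H=\sum_ih_i\,v_iv_i^T+\sum_k(\delta+r_k)\,y_ky_k^T .$$

(ii) Fix $0<\theta_0<\theta_1<\theta$, and take $p$ and $\epsilon$ from Lemma 6. For large $\lambda$, the set
$$B(e)=\{v\in\mathbb S:\ 1-(e^Tv)^2<12m/\lambda^2\}$$
is a pair of antipodal caps of radius $O(1/\lambda)$. Hence there is $c>0$, depending only on $m$, such that for all large $\lambda$ we can choose $N=\lceil c\lambda^{m-1}\rceil$ vectors $e_k\in\mathbb S$ with the sets $B(e_k)$ pairwise disjoint.

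Let $F$ be given by Lemma 6. By Lemma 4, some $\varphi$-Foster form $\sum_ih_iv_iv_i^T$ on $\mathbb D$ is so close to $F$ at $0,z_1,\dots,z_N$ that, for all $k$,
$$\sum_i\operatorname{Re}h_i(0)\le4m,\qquad\sum_i\operatorname{Re}h_i(z_k)\ge\frac\lambda3,\qquad\sum_i\operatorname{Re}h_i(z_k)\big(1-(e_k^Tv_i)^2\big)\le\frac{2m}\lambda .$$
These follow by taking traces against $I$ and $I-\Pi_k$.

By the last inequality, the terms with $v_i\notin B(e_k)$ contribute at most $\lambda/6$ to the middle sum. The terms with $v_i\in B(e_k)$ therefore contribute at least $\lambda/6$. Sum over $k$ and use disjointness, (4), and $|h_i(0)|\le\sec\varphi\operatorname{Re}h_i(0)$:
$$\frac{N\lambda}6\le\sum_k\ \sum_{i:\,v_i\in B(e_k)}|h_i(z_k)|\le4m\sec\varphi\,\Big(\frac{2N\lambda^p}\epsilon\Big)^{2\varphi/\pi}.$$
Comparing exponents as $\lambda\to\infty$ gives $m\le\frac{2\varphi}\pi(m-1+p)$. Letting $\theta_0\to\theta$ proves (ii). The limit of $\Theta_m^F(\theta)/\theta$ follows from (i) and (ii). ∎

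**Remark 1.** The proof explains the factor $m$. To produce $Q_k$, the elements whose directions lie near $e_k$ must reach a total size of order $\lambda$. For most $k$, they start from a total size of order at most $\lambda^{-(m-1)}$. They must therefore grow by a factor of order $\lambda^m$ while the system grows by $\lambda$, and the growth rate of an element is limited by its phase.

## 4 Loss of the Phase Bound in General Networks

Internal loops make $H$ depend nonlinearly on the elements, and the counting argument above no longer applies. The phase bound is lost nevertheless.

**Theorem 2.** *Let $m\ge2$ and $\theta,\varphi\in(0,\pi/2)$. If every $H\in\mathcal S_m(\theta)$ is a limit of $\varphi$-networks, then*
$$\varphi\ge\frac\pi2\sin\theta \tag{9}$$
*and*
$$\frac{\varphi}{\cos\varphi}\ge\frac{\sqrt m\,\sin\theta}{100}. \tag{10}$$
*In particular, $\Theta_m(\theta)>\theta$, and $\Theta_m(\theta)\to\pi/2$ as $m\to\infty$ for each fixed $\theta$.*

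For (10), we use real matrices $C_1,\dots,C_m\in\mathbb R^{m\times m}$ satisfying
$$\Big\|\sum_k\alpha_kC_k\Big\|\le\|\alpha\|\quad\text{for all }\alpha\in\mathbb C^m. \tag{11}$$
Pairing such matrices with lacunary Taylor coefficients is Pisier's idea, and the next lemma is a network version of [10, Theorem 1.1]; see also [12]. We give a direct proof with an explicit constant. The estimate (13) within it is a case of a lemma of Pommerenke [13], proved here by Uchiyama's argument with Green's formula [14].

**Lemma 7.** *If $H$ is a limit of $\varphi$-networks on $\mathbb D$ and (11) holds, then*
$$\sum_{k=1}^m\big|\operatorname{tr}\big(C_k\hat H(2^k)\big)\big|\le\sqrt{\frac{8e}3}\;\frac{\varphi}{\cos\varphi}\operatorname{tr}\operatorname{Re}H(0). \tag{12}$$

**Proof.** Both sides are continuous under limits. We may therefore assume that $H$ is a network. Replacing $z$ by $rz$, we may also assume that it is a $\varphi$-network on a larger disk. By (3),
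$$\operatorname{tr}(C_kH')=\sum_ih_i'\,v_i^TC_ku_i .$$
We estimate the contribution of one element and drop the index $i$.

For $\eta>0$, define on the unit circle
$$\rho=\tfrac12\sec\varphi\,\operatorname{Re}h\,\big(\|u\|^2+\|v\|^2\big)+\eta .$$
This function is positive and real analytic. The outer function $O$ with $|O|^2=\rho$ is therefore analytic and zero-free near $\overline{\mathbb D}$. Put
$$q_k=\frac{h\,v^TC_ku}{O},\qquad \Lambda(z)=\int_0^z\frac{h'}h\,O\,d\zeta ,$$
so that $h'\,v^TC_ku=\Lambda'q_k$. On the circle, (11) gives
$$\Big(\sum_k|h\,v^TC_ku|^2\Big)^{1/2}\le|h|\,\|u\|\,\|v\|\le\rho .$$
Hence $\sum_k\|q_k\|_2^2\le\|O\|_2^2$.

Next, let $\chi=(\angle h/\varphi)^2\in[0,1]$, and let $\Delta$ denote the Laplacian. We have $\Delta\chi=2|h'/h|^2/\varphi^2$. Since $\log|O|$ is harmonic and $\Delta e^f\ge e^f\Delta f$ for real $f$,
$$\Delta\big(e^\chi|O|^2\big)\ge e^\chi|O|^2\Delta\chi\ge\frac{2|\Lambda'|^2}{\varphi^2}=\frac{\Delta|\Lambda|^2}{2\varphi^2}.$$
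By Green's formula, $\frac1{2\pi}\int_{\mathbb D}\Delta f\,\log\frac1{|z|}\,dA$ equals the mean of $f$ on the circle minus $f(0)$. Applying this to both sides gives
$$\|\Lambda\|_2^2\le2e\,\varphi^2\|O\|_2^2. \tag{13}$$

The contribution of the element to $\operatorname{tr}(C_k\hat H(2^k))$ is
$$t_k=\sum_{l=1}^{2^k}\frac l{2^k}\,\hat\Lambda(l)\,\hat q_k(2^k-l).$$
Two applications of the Cauchy–Schwarz inequality, followed by (13), yield
$$\sum_k|t_k|\le\Big(\sum_k\|q_k\|_2^2\Big)^{1/2}\Big(\sum_{l\geq1}|\hat\Lambda(l)|^2\sum_{k:\,2^k\ge l}\frac{l^2}{4^k}\Big)^{1/2}\le\sqrt{\frac43}\,\|O\|_2\|\Lambda\|_2\le\sqrt{\frac{8e}3}\,\varphi\,\|O\|_2^2 .$$

Finally, summing the second identity in (3) over the standard basis gives $\sum_i\rho_i=\sec\varphi\operatorname{tr}\operatorname{Re}H+n\eta$. By the mean value property,
$$\sum_i\|O_i\|_2^2=\sec\varphi\operatorname{tr}\operatorname{Re}H(0)+n\eta .$$
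Add the contributions of all elements and let $\eta\to0$. ∎

The matrices $C_k$ are supplied by a standard Gaussian argument.

**Lemma 8.** *For each $m\ge2$, there are real symmetric $m\times m$ matrices $C_1,\dots,C_m$ satisfying (11) and $\sum_k\operatorname{tr}C_k^2\ge m^2/36$.*

**Proof.** Let $G_1,\dots,G_m$ be $m\times m$ matrices with independent standard Gaussian entries, and put
$$A_k=\frac{G_k+G_k^T}2,\qquad\kappa=\max_{\alpha,x,y\in\mathbb S}\sum_k\alpha_k\,x^TG_ky .$$
The Sudakov–Fernique inequality [15] states that, of two centered Gaussian processes on the same index set, the one with smaller mean square increments has the smaller expected supremum. Compare the process defining $\kappa$ with $g_1^T\alpha+g_2^Tx+g_3^Ty$, where the $g_i$ are independent standard Gaussian vectors. The comparison of increments reduces to
$$1-abc\le(1-a)+(1-b)+(1-c),\qquad a,b,c\in[-1,1].$$
This is affine in each variable and holds at the vertices of the cube. Hence $\mathbb E\kappa\le3\sqrt m$. Splitting $\alpha\in\mathbb C^m$ into real and imaginary parts gives $\|\sum_k\alpha_kA_k\|\le\sqrt2\,\kappa\|\alpha\|$.

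Let $\nu=(\sum_k\operatorname{tr}A_k^2)^{1/2}$. Then $\nu^2$ is chi-squared with $d=m^2(m+1)/2$ degrees of freedom. By Hölder's inequality,
$$\mathbb E\nu\ge\frac{(\mathbb E\nu^2)^{3/2}}{(\mathbb E\nu^4)^{1/2}}=\frac d{\sqrt{d+2}}\ge\sqrt{d-2}\ge\sqrt{m^3/2}\ge\frac m6\sqrt2\,\mathbb E\kappa .$$
Thus some outcome has $\kappa>0$ and $\nu\ge\frac m6\sqrt2\,\kappa$. For this outcome, take $C_k=A_k/(\sqrt2\,\kappa)$. ∎

**Proof of Theorem 2.** *Proof of (9).* By (3) and (4), every $\varphi$-network on $\mathbb C_+$ satisfies
$$\operatorname{Re}s\;|a^TH'(s)a|\le\frac\varphi\pi\,a^H\operatorname{Re}\big(H(s)+H(s)^T\big)a,\qquad a\in\mathbb C^m. \tag{14}$$
So does every limit of $\varphi$-networks. We test (14) on a two-port. For $m>2$, take its direct sum with $I_{m-2}$.

Let $0<c<\sin\theta$, and choose $\delta\in(0,1)$ with $c<\sqrt{1-\delta^2}\,\sin\theta$. For $\epsilon>0$, define
$$H(s)=I+c\,b(s)\,\beta(s)\begin{bmatrix}1&s\\s&-1\end{bmatrix},\qquad b(s)=\frac{2\delta}{s^2+2\delta s+1},\qquad\beta(s)=\frac{(s-\epsilon)^2+1}{(s+\epsilon)^2+1}. \tag{15}$$
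On the imaginary axis, $|\beta(j\omega)|=1$, $|b(j\omega)|\le(1-\delta^2)^{-1/2}$ and $|\omega\,b(j\omega)|\le1$. For $x=(\cos t,\sin t)^T$, it follows that
$$|x^TH(j\omega)x-1|=c\,|b(j\omega)|\,|\cos2t+j\omega\sin2t|\le\frac c{\sqrt{1-\delta^2}}<\sin\theta .$$
Also $H(\infty)=I$. Hence $H\in\mathcal S_2(\theta)$ by Lemma 1.

Take $s=\epsilon+j$ and $a=(1,-j)^T$. Then $\beta(s)=0$ and $H(s)=I$, so the right side of (14) is $4\varphi/\pi$. The left side is
$$c\,|b(s)|\cdot\epsilon|\beta'(s)|\cdot|2-2js|\ \longrightarrow\ c\cdot\tfrac12\cdot4=2c\qquad(\epsilon\to0).$$
Therefore $\varphi\ge\pi c/2$. Letting $c\to\sin\theta$ proves (9).

*Proof of (10).* Let $0<\theta_1<\theta$, take $C_k$ from Lemma 8, and define
$$F(z)=I+\frac{\sin\theta_1}{\sqrt m}\sum_{k=1}^mC_kz^{2^k}.$$
By (11), $\|F(z)-I\|<\sin\theta_1$ on $\mathbb D$, so $F$ takes values in $\mathcal K_m(\theta_1)$. Lemmas 4 and 7 give
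$$\frac{\sin\theta_1}{\sqrt m}\cdot\frac{m^2}{36}\le\sqrt{\frac{8e}3}\,\frac{\varphi}{\cos\varphi}\,m .$$
Since $36\sqrt{8e/3}<100$, letting $\theta_1\to\theta$ proves (10).

Finally, $(\pi/2)\sin\theta>\theta$ on $(0,\pi/2)$, and (10) implies $\cos\Theta_m(\theta)\le50\pi/(\sqrt m\sin\theta)$. This gives the last two assertions. ∎

**Example 1.** Take $\theta=30^\circ$ and any $\varphi<45^\circ$. For suitable $c$, $\delta$ and $\epsilon$, the two-port (15) has phases within $\pm30^\circ$ and violates (14). At each single frequency, it equals a transformer terminated in two impedances with phases within $\pm30^\circ$. Yet it cannot be realized, or approximated, by networks whose elements have phases within $\pm\varphi$.

## 5 Discussions on the Size of the Loss

Theorem 2 distinguishes passivity from every narrower symmetric sector. Passive reciprocal systems with any number of ports are generated by passive one-ports [6]. In contrast, no element bound $\varphi<\pi/2$ generates $\mathcal S_m(\theta)$ for all $m$, however small $\theta$ is.

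The destabilizing systems in the necessity proof of [3] are scalar systems multiplied by constant real positive semidefinite matrices, and hence are Foster forms. Theorem 2 shows that, for $m\ge2$, such systems with phases in $(-\theta,\theta)$ do not generate a dense subset of $\mathcal S_m(\theta)$, even under arbitrary interconnection of the form (1). A model consisting of unknown phase bounded one-ports therefore carries more information than a matrix phase bound. Inequalities (12) and (14) are explicit examples of this extra information.

For Foster forms, the loss at small phase is determined exactly to first order. For general networks, we have proved only
$$\max\Big\{\frac\pi2,\frac{\sqrt m}{100}\Big\}\le\liminf_{\theta\to0}\frac{\Theta_m(\theta)}\theta\le\limsup_{\theta\to0}\frac{\Theta_m(\theta)}\theta\le m .$$
We do not know whether internal loops reduce the order from $m$ to $\sqrt m$. Nor do we know whether $\Theta_m(\theta)<\pi/2$ when $m\theta\ge\pi/2$.

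## 6 Conclusion

The real sectorial decomposition reduces a phase bounded symmetric system to scalars at each frequency. We have shown that, for $m\ge2$ and $0<\theta<\pi/2$, no network of scalar elements achieves this for all such systems across all frequencies without enlarging the phase bound. When $m\theta<\pi/2$, enlarging the bound by the factor $m$ is enough for an exact finite synthesis, and this factor is optimal for Foster forms as $\theta\to0$. For fixed $\theta$ and a growing number of ports, the bound required of the elements in the worst case tends to the passive limit $\pi/2$, whatever the network structure.
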